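# On the cost of the product property in robust multivariate estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Because the $q$-entropy is pseudo-additive, the normal location estimator that it defines has the same target whether independent groups of variables are fitted jointly or separately. Its asymptotic variance, however, grows exponentially with the dimension $p$. We ask whether this loss is the price of the product property. We consider orthogonally equivariant location functionals that have the property near the normal model, a square-integrable influence function there, and a finite sensitivity $B$ to contamination by a shifted normal distribution. If observations receive nonnegative weights, the influence function is a mixture of those of $q$-entropy estimators, and one $q$-entropy estimator has the least variance for given $B$ in every dimension. If weights of either sign are allowed, the least possible growth of the variance is $\exp[\{3/2+o(1)\}(p/B^4)^{1/3}]$. This is attained by an affine equivariant estimator with bounded influence, defined near the normal model through the logarithm of the characteristic function.

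*Some key words*: Bernstein's inequality; Characteristic function; Independence property; Influence function; $q$-entropy; Robustness.

## 1. Introduction

Let $0<q<1$ and $r=1-q$. Ferrari & La Vecchia (2012) fit a $p$-variate normal density $f$ by a local maximizer of $\sum_i f(X_i)^r$, and restore consistency by dividing the fitted covariance matrix by $q$. The corresponding functional takes the value $(\mu,\Sigma)$ at the law of $X$ when $Y=\Sigma^{-1/2}(X-\mu)$ satisfies

$$E[Y\exp\{-r|Y|^2/(2q)\}]=0,\qquad E[(YY^{\rm T}-qI)\exp\{-r|Y|^2/(2q)\}]=0. \tag{1}$$

Near a normal law we take the root close to the normal parameter, which is unique by the implicit function theorem.

Pseudo-additivity of the $q$-entropy is the identity $(uv)^r=u^rv^r$, and it makes the weights in (1) factorize. If two independent vectors satisfy (1), so does their concatenation. Thus, for $F$ and $F'$ near normal laws,

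$$\mu_{p+p'}(F\otimes F')=\{\mu_p(F),\mu_{p'}(F')\},\qquad \Sigma_{p+p'}(F\otimes F')={\rm diag}\{\Sigma_p(F),\Sigma_{p'}(F')\}. \tag{2}$$

We call (2) the product property. It says that adding independent variables to a dataset does not change what is being estimated for the others, even if the data are skewed or contaminated. The mean and covariance have it, but they are not robust.

The asymptotic variance of the $q$-entropy location estimator, relative to that of the sample mean, is

$$\{q(2-q)\}^{-p/2-1}=(1-r^2)^{-p/2-1}. \tag{3}$$

Ferrari & La Vecchia (2012, § 4·2) move $q$ towards 1 as $p$ increases. This controls (3), but (2) holds only if the same $q$ is used in all dimensions. Can some other robust estimator satisfy (2) without an exponential loss?

The answer depends on the sign of the weights. With nonnegative weights, (3) cannot be improved at a given sensitivity. Without that restriction, the exponent can be reduced from order $p$ to order $p^{1/3}$, and no further. These statements concern equivariant functionals that are differentiable at the normal model, in the sense of § 2. Variances are first-order asymptotic variances, so the sample size tends to infinity before $p$ does. Proofs are in the Appendix.

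## 2. Response functions and the product property

Let $Z$ have distribution $\Phi_p=N_p(0,I)$. For bounded $h$ with $E\{h(Z)\}=0$, let $\Phi_{p,\epsilon h}$ have density $1+\epsilon h$ with respect to $\Phi_p$. A location functional with $\mu_p(\Phi_p)=0$ is called *regular* if there is an influence function $\psi_p\in L^2(\Phi_p)$ such that, for all such $h$,

$$\frac{\partial}{\partial\epsilon}\mu_p(\Phi_{p,\epsilon h})\Big|_{\epsilon=0}=E\{\psi_p(Z)h(Z)\},\qquad E\{\psi_p(Z)\}=0,\qquad E\{\psi_p(Z)Z^{\rm T}\}=I. \tag{4}$$

The last identity is the infinitesimal form of Fisher consistency. Define

$$V_p=p^{-1}E\{|\psi_p(Z)|^2\},\qquad b_p(x)=E\{\psi_p(x+Z)\},\qquad B_p=\sup_x|b_p(x)|.$$

Here $V_p$ is the asymptotic variance per coordinate. The *response function* $b_p$ gives the first-order bias $\epsilon b_p(x)$ when a fraction $\epsilon$ of the data comes from $N_p(x,I)$. The sensitivity $B_p$ is at most the gross-error sensitivity $\sup_x|\psi_p(x)|$, so it is finite for every functional with bounded influence.

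A *product family* is a sequence $(\mu_p)_{p\geqslant1}$ of regular, orthogonally equivariant location functionals satisfying the first identity in (2) for $F=\Phi_{p,\epsilon h}$ and $F'=\Phi_{p',\epsilon'h'}$, whenever $\epsilon$ and $\epsilon'$ are small enough. Our lower bounds use only the case $F'=\Phi_{p'}$, in which the added variables are pure normal noise. Write $(c)_k=c(c+1)\cdots(c+k-1)$.

**Lemma 1.** *For a regular, orthogonally equivariant $\mu_p$ there is an entire function $a(s)=\sum_{k\geqslant0}a_ks^k$, with real coefficients and $a_0=1$, such that $b_p(x)=x\,a(|x|^2)$ and*

$$V_p=\sum_{k=0}^\infty a_k^2\,4^k\,k!\,(p/2+1)_k. \tag{5}$$

*The function $a$ determines $\psi_p$. In a product family, $a$ does not depend on $p$.*

A product family is therefore described, to first order, by the single odd entire function $b(z)=z\,a(z^2)$. Its sensitivity $B=B_p$ is the same in all dimensions.

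For the $q$-entropy family,

$$\psi_p(x)=q^{-p/2-1}x\exp\{-r|x|^2/(2q)\},\qquad a(s)=e^{-rs/2},\qquad B=(er)^{-1/2},$$

and (5) reduces to (3). For the univariate median, $b(x)=\int_0^x\exp(-u^2/2)\,du$, and (5) would give $V_2=\sum_k(k+1)/(2k+1)^2=\infty$. Hence no product family reduces to the median on the line.

## 3. The least attainable variance

### 3·1. *Nonnegative weights*

By equivariance, $\psi_p(x)=w_p(|x|^2)x$ for some weight function $w_p$. The usual M-estimators have $w_p\geqslant0$, so that an observation never pushes the estimate away from itself.

**Theorem 1** (Optimality of the $q$-entropy estimator). *Consider a product family with $B<\infty$ and $w_p\geqslant0$ for all $p$. There is a probability measure $\Pi$ on $(0,1)$ such that*

$$a(s)=\int\exp\{-(1-q)s/2\}\,\Pi(dq)\qquad(s\geqslant0). \tag{6}$$

*The $q$-entropy family with tuning constant $\int q\,\Pi(dq)$ has no larger $|b_p(x)|$ and no larger $V_p$, for every $x$ and $p$. Moreover, $eB^2>1$ and*

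$$V_p\geqslant\{1-(eB^2)^{-2}\}^{-p/2-1}\qquad(p\geqslant1). \tag{7}$$

*Equality holds for some $p$ if and only if the influence functions are those of the $q$-entropy family with $q=1-(eB^2)^{-1}$.*

The competitors in Theorem 1 need not be M-functionals, and need not minimize any divergence.

### 3·2. *Weights of either sign*

Let $M(R)=\max_{|z|=R}|b(z)|$, and let $\omega=\limsup_{R\to\infty}R^{-1}\log M(R)$ be the exponential type of $b$, possibly infinite. When $\psi_1$ is bounded, $\omega$ is the highest frequency in its Fourier transform.

**Theorem 2** (Growth of the variance). *For every product family with $B<\infty$,*

$$\lim_{p\to\infty}p^{-1/3}\log V_p=\tfrac32\,\omega^{4/3}\geqslant\tfrac32\,B^{-4/3}. \tag{8}$$

*The inequality is an equality if and only if $b(x)=B\sin(x/B)$. If $\omega<\infty$, then for all $p$ and all $0<t<1$,*

$$V_p\leqslant B^2\omega^2(1-t)^{-p/2-1}\exp(\omega^2t^{-1/2}). \tag{9}$$

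In particular, no product family with bounded influence has a variance that grows only polynomially in $p$. Theorem 2 identifies the best response function, but it does not show that any functional has it. That requires a nonlinear construction for which (2) holds exactly.

### 3·3. *An estimator attaining the bound*

Let $b(z)=z\,a(z^2)$ be an odd entire function of finite type $\omega$, real and bounded on the real line, with $b'(0)=1$. Let $\eta$ be the characteristic function of a smooth symmetric probability density supported in $[-1,1]$. We show in the Appendix that there are rotation-invariant Schwartz distributions $\rho_p$ and $\tilde\rho_p$, supported in $\{t\in R^p:|t|\leqslant\omega\}$, such that

$$\langle\rho_p,e^{it^{\rm T}x}\rangle=a(|x|^2),\qquad\langle\tilde\rho_p,e^{it^{\rm T}x}\rangle=\eta(\omega|x|). \tag{10}$$

Write $K_Y(t)=\log E\{\exp(it^{\rm T}Y)\}$ for the continuous branch with $K_Y(0)=0$. We replace (1) by

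$$\langle\rho_p,\nabla K_Y\rangle=0,\qquad\langle\tilde\rho_p,\nabla^2K_Y\rangle=-I,\qquad Y=\Sigma^{-1/2}(X-\mu). \tag{11}$$

A point mass at the origin in place of $\rho_p$ and $\tilde\rho_p$ would give the mean and covariance. Equations (11) instead average the derivatives of $K_Y$ over a ball, with signed weights.

In the next statement, nearness of laws refers to locally uniform convergence of characteristic functions and their derivatives, up to a finite order $m$ that may depend on the dimensions involved. For $m=0$ this is weak convergence.

**Theorem 3** (Attainment). *Equations (11) define affine equivariant functionals $(\mu_p,\Sigma_p)$ on a neighbourhood of the normal laws, with the following properties.*

(i) *Both identities in (2) hold for $F$ and $F'$ sufficiently near normal laws, and $(\mu_p)$ is a product family with response $b$.*

(ii) *The influence functions of $\mu_p$ and $\Sigma_p$ at $\Phi_p$ are bounded.*

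(iii) *For a sample of size $n$ from $N_p(\mu,\Sigma)$, the estimator exists with probability tending to one, and $n^{1/2}(\hat\mu_n-\mu)$ converges in distribution to $N_p(0,V_p\Sigma)$.*

(iv) *If $b$ is a Schwartz function, one can take $m=0$. The functionals are then weakly continuous near the normal laws, and their influence functions tend to zero at infinity.*

The choice $b(x)=B\sin(x/B)$ attains the lower bound in (8). The Schwartz functions $b(x)=\eta(\delta x)B\sin(x/B)$ have sensitivity at most $B$ and type at most $B^{-1}+\delta$. The constant in (8) therefore cannot be improved even among weakly continuous, redescending, affine equivariant functionals.

For the sine and $p=1$, the location estimator is $(\hat\sigma/\omega)\arg\varphi_n(\omega/\hat\sigma)$, where $\varphi_n$ is the empirical characteristic function. Its influence function, $\omega^{-1}\exp(\omega^2/2)\sin(\omega x)$, is the sine of Andrews et al. (1972) without the truncation. For general $p$, $\omega\rho_p$ is the fundamental solution of the wave equation at time $\omega$, and (2) is an instance of Hadamard's method of descent.

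### 3·4. *A single dimension, and scatter*

The exponent $1/3$ persists if the product property is dropped and only the bound on the sensitivity is kept. The next result requires neither (2) nor equivariance.

**Proposition 1** (Single dimension). *Every regular location functional on $R^p$ with $B_p\leqslant B$ satisfies*

$$V_p\geqslant(2N)^{-4}\left(\frac{p}{8eB^4N^3}\right)^N\qquad(N=1,2,\ldots). \tag{12}$$

*If $L=(p/B^4)^{1/3}$ satisfies $144\leqslant L\leqslant p/2$, the infimum of $\log V_p$ over these functionals lies between $L/4$ and $4L$.*

Thus a regular estimator whose efficiency stays bounded away from zero must have $B_p$ at least of order $p^{1/4}$. The $q$-entropy estimator achieves this order when $1-q$ is of order $p^{-1/2}$.

Define a product family of scatter functionals as in § 2, using $\Sigma_p(\Phi_p)=I$ and the second identity in (2). Denote the influence functions by $\tilde\psi_p$, and replace the last identity in (4) by $E\{\tilde\psi_1(Z)(Z^2-1)\}=2$. Let $\tilde b(x)=E\{\tilde\psi_1(x+Z)\}$ have exponential type $\tilde\omega$, let $\tilde B=\sup_x|\tilde b(x)|$, and let $\tilde V_p$ be the variance of an off-diagonal entry of $\tilde\psi_p(Z)$.

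**Proposition 2** (Scatter). *For every product family of scatter functionals with $\tilde B<\infty$,*

$$\lim_{p\to\infty}p^{-1/3}\log\tilde V_p=\tfrac32\,\tilde\omega^{4/3}\geqslant\tfrac32\,(2/\tilde B)^{2/3}.$$

*The limit is finite for the functionals of Theorem 3.*

For scatter, the exponent $1/3$ is therefore sharp. We do not claim that the last constant is.

## 4. Link with other procedures

### 4·1. *Related estimators and characterizations*

At the normal model, (1) also defines the estimators of Windham (1995) and Fujisawa & Eguchi (2008), with power $r/q$. Chen et al. (2013) use it to whiten data before independent component analysis. Kanamori & Fujisawa (2014) characterize the underlying score, within a class of scoring rules, by affine invariance, applicability to regression and redescent. Theorem 1 instead gives an optimality property among functionals.

Oja et al. (2006) and Nordhausen & Tyler (2015) study scatter functionals that are diagonal, or block diagonal, under independence, and obtain them by symmetrization. Property (2) asks in addition that each block equal the functional of the corresponding marginal. Virta (2018) shows that requiring agreement across dimensions for all laws, dependent or not, leaves only the covariance matrix, assuming Wasserstein continuity at normal laws. Our results describe the case between these two: agreement under independence is compatible with robustness, at the cost given by (8). We have not found this cost studied before.

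He & Simpson (1993) show that the contamination sensitivity of locally linear estimators must grow with the dimension. Proposition 1 concerns a smaller class of contaminations, for which the sensitivity can be kept bounded, and determines the order of the logarithm of the variance that this requires.

Several of our tools are classical. The map from $\psi_p$ to $b_p$ is the transform of Bargmann (1961). The passage to infinite dimension behind (6) follows the idea of Schoenberg (1938). Lepski et al. (1999) combine Hermite expansions with polynomial approximation in a different problem. The log characteristic function has been used for source separation by Yeredor (2000), and for covariance estimation by Belomestny et al. (2019).

### 4·2. *Trade-off between robustness and efficiency at equal sensitivity*

For the sine with $\omega=1/B$, formula (5) becomes

$$V_p=\sum_{k=0}^\infty\frac{\omega^{4k}(p/2+1)_k}{(2k+1)!\,(3/2)_k}.$$

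Table 1 compares this with (3) at equal values of $B$. The gain from signed weights is small in low dimensions and large in high ones. The comparison does not hold the gross-error sensitivity fixed, and it says nothing about breakdown points or about the sample size at which the asymptotic variance becomes accurate.

Table 1. *Asymptotic variance $V_p$, relative to the sample mean, of two product families with the same sensitivity $B$*

| $B$ | Estimator | $p=1$ | $p=10$ | $p=100$ | $p=1000$ |
|---|---|---|---|---|---|
| 1·92 | $q$-entropy, $q=$ 0·90 | 1·015 | 1·062 | 1·67 | 154 |
| 1·92 | Sine | 1·012 | 1·050 | 1·45 | 9·03 |
| 1·21 | $q$-entropy, $q=$ 0·75 | 1·102 | 1·473 | 26·9 | 1·1 × 10¹⁴ |
| 1·21 | Sine | 1·079 | 1·328 | 5·10 | 536 |

## Appendix

### *Proof of Lemma 1*

Expand $\psi_p=\sum_\alpha c_\alpha H_\alpha$ in the multivariate Hermite polynomials, which are orthogonal and satisfy $E\{H_\alpha(Z)^2\}=\alpha!$ and $E\{H_\alpha(x+Z)\}=x^\alpha$. Since

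$$b_p(x)=E\{\psi_p(Z)\exp(x^{\rm T}Z-|x|^2/2)\}, \tag{A1}$$

we have $b_p(x)=\sum_\alpha c_\alpha x^\alpha$. The series converges for all complex $x$ by the Cauchy–Schwarz inequality. Hence $b_p$ determines $\psi_p$, and $pV_p=\|b_p\|^2$, where $\|\sum c_\alpha x^\alpha\|^2=\sum\alpha!\,|c_\alpha|^2$.

Equivariance and (4) give $\psi_p(Ox)=O\psi_p(x)$ almost everywhere, and so $b_p(Ox)=Ob_p(x)$, for every orthogonal $O$. Reflections fixing $x$ show that $b_p(x)$ is parallel to $x$. Along the first axis, the first coordinate of $b_p$ is an odd entire function $z\,a(z^2)$. Thus $b_p(x)=x\,a(|x|^2)$, and $a_0=1$ by (4).

For the norm $\|\cdot\|$, homogeneous polynomials of different degrees are orthogonal, and multiplication by $|x|^2$ is adjoint to the Laplacian $\Delta$. If $P$ is harmonic and homogeneous of degree $j$, then

$$\Delta(|x|^{2k}P)=4k(p/2+j+k-1)|x|^{2k-2}P.$$

By induction,

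$$\big\||x|^{2k}P\big\|^2=4^kk!\,(p/2+j)_k\|P\|^2. \tag{A2}$$

Taking $P=x_1,\ldots,x_p$ gives (5). So far we have used only the equivariance of $\psi_p$ and the last two identities in (4).

In a product family, differentiate (2) at $\Phi_{1,\epsilon h}\otimes\Phi_{p-1}$. This shows that the first coordinate of $\psi_p(Z)$ has conditional expectation $\psi_1(Z_1)$ given $Z_1$. By (A1), the first coordinate of $b_p(z,0,\ldots,0)$ is $b_1(z)$, so $a$ does not depend on $p$. $\square$

### *Proof of Theorem 1*

Write $e^{s/2}a(s)=\sum_km_k(s/2)^k/k!$, so that $m_0=1$. By (A1),

$$e^{z^2/2}b(z)=E\{w_p(|Z|^2)Z_1e^{zZ_1}\}.$$

Compare the coefficients of $z^{2k+1}$, using

$$E(Z_1^{2k+2}\mid|Z|)=|Z|^{2k+2}\frac{(1/2)_{k+1}}{(p/2)_{k+1}},\qquad(2k+1)!=2\cdot4^kk!\,(1/2)_{k+1}.$$

The result is

$$E\{w_p(|Z|^2)(|Z|^2/p)^{k+1}\}=m_k\frac{(p/2)_{k+1}}{(p/2)^{k+1}}. \tag{A3}$$

Let $\Pi_p$ be the law of $|Z|^2/p$ after $\Phi_p$ has been reweighted by the nonnegative density $w_p(|Z|^2)|Z|^2/p$. By (A3), $\Pi_p$ is a probability measure whose $k$th moment tends to $m_k$ as $p\to\infty$. The sequence is tight and every power is uniformly integrable, so a subsequential limit $\Pi$ on $[0,\infty)$ has moments $m_k$. Monotone convergence gives $e^{s/2}a(s)=\int e^{qs/2}\,\Pi(dq)$ for $s\geqslant0$, which is (6).

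Since $z\,a(z^2)$ is bounded on the real line, $\Pi$ has no mass on $[1,\infty)$. Put $r_k=\int(1-q)^k\,\Pi(dq)$. Then $a_k=(-1/2)^kr_k/k!$, and (5) becomes

$$V_p=\sum_kr_k^2\,\frac{(p/2+1)_k}{k!}.$$

An atom at $q=0$ would make this series diverge, so $\Pi$ is concentrated on $(0,1)$.

Jensen's inequality gives $a(s)\geqslant\exp(-r_1s/2)$ and $r_k\geqslant r_1^k$. Hence

$$|b_p(x)|\geqslant|x|\exp(-r_1|x|^2/2),\qquad V_p\geqslant(1-r_1^2)^{-p/2-1},$$

which is the asserted domination. The first inequality gives $B\geqslant(er_1)^{-1/2}$, so $(eB^2)^{-1}\leqslant r_1<1$, and (7) follows. Equality in (7) requires $r_2=r_1^2$ and $r_1=(eB^2)^{-1}$, so $\Pi$ is the point mass at $1-(eB^2)^{-1}$. The converse follows from (3). $\square$

### *Proof of Theorem 2*

The argument uses only (5) and the facts that $b$ is odd, entire, real and bounded by $B$ on the real line, with $b'(0)=1$.

*Step 1.* We show that

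$$R^{-1}\log M(R)\to\omega,\qquad\text{and, if }\omega<\infty,\quad|b(z)|\leqslant B\exp(\omega|{\rm Im}\,z|). \tag{A4}$$

This is a form of the Phragmén–Lindelöf principle (Heins, 1946), and we include the short proof. Let $\alpha=\liminf R^{-1}\log M(R)\geqslant0$. There is nothing to prove if $\alpha=\infty$, so suppose that $\alpha<\infty$.

The function $u=\log^+(|b|/B)$ is subharmonic and vanishes on the real line. For fixed $z$ with $y={\rm Im}\,z>0$, the Poisson kernel of the upper half-disc of radius $R$, at the boundary point $Re^{i\theta}$, is

$$\frac{R^2-|z|^2}{2\pi}\left(\frac1{|Re^{i\theta}-z|^2}-\frac1{|Re^{-i\theta}-z|^2}\right)=\{2+o(1)\}\frac{y\sin\theta}{\pi R},$$

uniformly in $\theta$ as $R\to\infty$. Therefore $\sigma=\sup_{y>0}u(z)/y$ satisfies

$$\sigma\leqslant\liminf_{R\to\infty}\frac2{\pi R}\int_0^\pi u(Re^{i\theta})\sin\theta\,d\theta\leqslant\frac{4\alpha}\pi<\infty.$$

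Now insert $u(Re^{i\theta})\leqslant\min[\sigma R\sin\theta,\log^+\{M(R)/B\}]$ in the same integral, to obtain

$$\sigma\leqslant\frac2\pi\int_0^\pi\min(\sigma\sin\theta,\alpha)\sin\theta\,d\theta.$$

The right-hand side is smaller than $\sigma$ if $\alpha<\sigma$, so $\sigma\leqslant\alpha$. As $b$ is odd, $|b(z)|\leqslant B\exp(\alpha|{\rm Im}\,z|)$ for all $z$. Hence $\omega=\alpha$, and (A4) holds.

*Step 2.* Bernstein's inequality for functions of finite type states that $|b^{(j)}(x)|\leqslant B\omega^j$ for real $x$. For $j=1$, equality at a point occurs only for linear combinations of $\exp(\pm i\omega z)$; see Boas (1954, Ch. 11). Since $b'(0)=1$ and $b$ is odd, $\omega\geqslant1/B$, with equality if and only if $b(x)=B\sin(x/B)$.

*Step 3.* Since $4^kk!\,(p/2+1)_k\geqslant(2p)^kk!$, formula (5) and the Cauchy–Schwarz inequality give

$$\Big|\sum_{k\geqslant N}a_kz^{2k+1}\Big|^2\leqslant V_pR^2\sum_{k\geqslant N}\frac{\{R^4/(2p)\}^k}{k!}\qquad(|z|\leqslant R,\ N\geqslant0). \tag{A5}$$

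With $N=0$ this yields $\log V_p\geqslant2\log M(R)-R^4/(2p)-2\log R$. Fix $0<\omega'<\omega$ and take $R=(\omega'p)^{1/3}$. By (A4), for large $p$,

$$\log V_p\geqslant2\omega'R-\frac{R^4}{2p}-2\log R=\tfrac32\,\omega'^{4/3}p^{1/3}-2\log R.$$

Letting $\omega'\uparrow\omega$ gives $\liminf p^{-1/3}\log V_p\geqslant\frac32\omega^{4/3}$, also when $\omega=\infty$.

*Step 4.* Suppose that $\omega<\infty$. By Step 2,

$$|a_k|\leqslant\frac{B\omega^{2k+1}}{(2k+1)!}\leqslant\frac{B\omega^{2k+1}}{4^k(k!)^2}.$$

The binomial series gives $(p/2+1)_k/k!\leqslant t^{-k}(1-t)^{-p/2-1}$ for $0<t<1$. Hence

$$V_p\leqslant B^2\omega^2(1-t)^{-p/2-1}\sum_k\left[\frac{\{\omega^2/(2t^{1/2})\}^k}{k!}\right]^2.$$

Bounding the sum of squares by the square of the sum proves (9). Taking $t=\omega^{4/3}p^{-2/3}$ gives $\log V_p\leqslant\frac32\omega^{4/3}p^{1/3}+O(1)$, which completes the proof of (8). $\square$

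### *Proof of Theorem 3*

*The distributions.* By (A4), $|a(\zeta^2)|\leqslant C\exp(\omega|{\rm Im}\,\zeta|)$ for complex $\zeta$. If $z$ is a complex $p$-vector and $\zeta^2=z^{\rm T}z$, then

$$2({\rm Im}\,\zeta)^2=|z^{\rm T}z|-{\rm Re}(z^{\rm T}z)\leqslant2|{\rm Im}\,z|^2.$$

So $a(z^{\rm T}z)$ is entire and bounded by $C\exp(\omega|{\rm Im}\,z|)$. The Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1) provides $\rho_p$, supported in the ball of radius $\omega$. It is real and rotation invariant, with $\langle\rho_p,1\rangle=1$.

The same argument provides $\tilde\rho_p$. This is a smooth function, because $\eta(\omega|x|)$ is a Schwartz function of $x$. Likewise, $\rho_p$ is smooth if $b$ is a Schwartz function. Setting the last $p'$ coordinates of $x$ equal to zero in (10) shows that $\rho_p$ is a marginal of $\rho_{p+p'}$, and similarly for $\tilde\rho_p$.

*Local solution.* Let $D=\{|t|\leqslant2\omega\}$. Let $\mathcal C$ be the real Banach space of $m$ times continuously differentiable functions on $D$ with $K(-t)=\overline{K(t)}$, equipped with a rotation-invariant norm. For $\Sigma$ near $I$ and $K=K_X$, equations (11) read

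$$\mu=-i\big\langle\rho_p,(\nabla K)(\Sigma^{-1/2}t)\big\rangle,\qquad\Sigma=-\big\langle\tilde\rho_p,(\nabla^2K)(\Sigma^{-1/2}t)\big\rangle. \tag{A6}$$

The right-hand sides are real, and linear in $K$. Compactly supported distributions have finite order, so for $m$ large enough these expressions are continuously differentiable in $(\Sigma,K)$. If $\rho_p$ is smooth, a change of variables and integration by parts move both $\Sigma$ and the derivatives onto $\rho_p$ and $\tilde\rho_p$, and $m=0$ suffices.

At $K_0(t)=-|t|^2/2$, the right-hand sides of (A6) equal $(0,I)$ for every $\Sigma$. By the implicit function theorem there is a neighbourhood $U$ of $(0,I)$ in which (A6) has exactly one solution, for each $K$ near $K_0$. The solution is continuously differentiable in $K$, with derivative at $K_0$ given by

$$\dot K\mapsto\big(-i\langle\rho_p,\nabla\dot K\rangle,\ -\langle\tilde\rho_p,\nabla^2\dot K\rangle\big). \tag{A7}$$

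*The functional.* Fix a small $\delta>0$. Call $Y$ standard if $K_Y$ lies within $\delta$ of $K_0$ in $\mathcal C$ and satisfies the two equations in (11). Assign the value $(\mu,\Sigma)$ to the law of $X$ if $\Sigma^{-1/2}(X-\mu)$ is standard. Orthogonal transformations preserve standardness.

To see that the value is unique, suppose that $Y$ and $Y'=AY+c$ are both standard. Whenever $t$ and $A^{\rm T}t$ lie in $D$, we have $K_{Y'}(t)=K_Y(A^{\rm T}t)+ic^{\rm T}t$. Comparing real and imaginary parts gives

$$\big||A^{\rm T}t|^2-|t|^2\big|\leqslant4\delta,\qquad|c^{\rm T}t|\leqslant2\delta.$$

For small $\delta$, the first inequality forces all singular values of $A$ to be near 1, and the second then forces $c$ to be near 0. Thus $(c,AA^{\rm T})\in U$. Both this pair and $(0,I)$ solve (A6) for $K_{Y'}$, so they coincide.

The functional is therefore well defined and affine equivariant. If the law of $X$ is near $\Phi_p$, the local solution of (A6) is near $(0,I)$ and standardizes $X$. Hence the domain contains a neighbourhood of $\Phi_p$ and, by equivariance, of every normal law.

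*The product property.* Let $Y$ and $Y'$ be independent, standard and sufficiently near standard normal. Then $K_{(Y,Y')}(t,t')=K_Y(t)+K_{Y'}(t')$, and the mixed second derivatives vanish. By the marginal property of $\rho_{p+p'}$ and $\tilde\rho_{p+p'}$, the vector $(Y,Y')$ satisfies (11). It is near $\Phi_{p+p'}$, so it is standard. This proves (2).

*Influence functions.* Along $\Phi_{p,\epsilon h}$, we have $\dot K(t)=E\{h(Z)\exp(|t|^2/2+it^{\rm T}Z)\}$. By (A7), the first identity in (4) holds with

$$\psi_p(x)=-i\big\langle\rho_p,\nabla_t\exp(|t|^2/2+it^{\rm T}x)\big\rangle,\qquad\tilde\psi_p(x)=-\big\langle\tilde\rho_p,\nabla_t^2\exp(|t|^2/2+it^{\rm T}x)\big\rangle.$$

Contamination by a point mass at $x$ gives the same expressions. Replacing $x$ by $x+Z$ and taking expectations removes the factor $\exp(|t|^2/2)$. By (10), the responses are then

$$b_p(x)=x\,a(|x|^2),\qquad\tilde b_p(x)=xx^{\rm T}\eta(\omega|x|).$$

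By (A1) this gives the remaining identities in (4), and their analogues for scatter.

Choose a Schwartz function $\kappa$ with $\int\kappa(y)\exp(it^{\rm T}y)\,dy=\exp(|t|^2/2)$ on $D$. Then

$$\psi_p(x)=\int\kappa(y)\,b_p(x+y)\,dy,\qquad\tilde\psi_p(x)=\int\kappa(y)\,\tilde b_p(x+y)\,dy.$$

Both functions are bounded, and both are Schwartz functions if $b$ is. This proves (i) and (ii). It also proves (iv), since for $m=0$ weak convergence implies convergence of $K_X$ in $\mathcal C$.

*Asymptotic normality.* By equivariance, we may sample from $\Phi_p$, with characteristic function $\varphi$. On any ball, $n^{1/2}(\varphi_n-\varphi)$ converges weakly in every Sobolev space, by the central limit theorem in Hilbert space. By Sobolev embedding it also converges in $C^m$. The logarithm is differentiable at $\varphi$ in this norm, so the delta method and (A7) give (iii). The limiting covariance matrix is $V_pI$ by rotation invariance. $\square$

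### *Proof of Proposition 1*

Replace $\psi_p(x)$ by the average of $O^{\rm T}\psi_p(Ox)$ over the orthogonal group. This preserves the last two identities in (4) and increases neither $V_p$ nor $B_p$. We may therefore use (5) and (A5), with $|b|\leqslant B$ on the real line.

Let $P(z)=\sum_{k<N}a_kz^{2k+1}$, and put

$$R=2NB,\qquad\lambda=R^4/(2p),\qquad S=\sum_{k\geqslant N}\lambda^k/k!.$$

Bernstein's inequality for polynomials gives $|P'(0)|\leqslant(2N-1)R^{-1}\max_{[-R,R]}|P|$. By (A5),

$$1\leqslant\frac{2N-1}R\{B+R(V_pS)^{1/2}\}=1-\frac1{2N}+(2N-1)(V_pS)^{1/2},$$

so $V_pS\geqslant(2N)^{-4}$. If $\lambda\leqslant N$, then $S\leqslant(\lambda/N)^Ne^N$, which gives (12). If $\lambda>N$, the right-hand side of (12) is less than 1, whereas $V_p\geqslant1$.

Now take $N=\lfloor L/8\rfloor$. Then $p/(8eB^4N^3)\geqslant64/e>e^3$, and for $L\geqslant144$,

$$\log V_p\geqslant3(L/8-1)-4\log(L/4)\geqslant L/4.$$

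For the upper bound, use the sine functional of Theorem 3 and put $t=L/p\leqslant1/2$ in (9). This gives $\log V_p\leqslant L+2(p/2+1)L/p\leqslant4L$. $\square$

### *Proof of Proposition 2*

As in Lemma 1, $\tilde b$ is even and entire, with $\tilde b(0)=0$ and $\tilde b''(0)=2$. Write $\tilde b(z)=z^2\sum_k\tilde a_kz^{2k}$.

Differentiating (2) at $\Phi_{1,\epsilon h}\otimes\Phi_{p-1}$ shows that the response at $(z,0,\ldots,0)$ is ${\rm diag}\{\tilde b(z),0,\ldots,0\}$. By equivariance, the response at $x$ is $xx^{\rm T}\sum_k\tilde a_k|x|^{2k}$. Identity (A2), with $P=x_1x_2$, gives

$$\tilde V_p=\sum_k\tilde a_k^2\,4^kk!\,(p/2+2)_k.$$

This is the series (5) in dimension $p+2$ for the function $\tilde b(z)/z$. That function is odd, entire, real and bounded on the real line, has derivative 1 at the origin, and has type $\tilde\omega$. The proof of Theorem 2 therefore gives the limit, and Bernstein's inequality gives $2\leqslant\tilde B\tilde\omega^2$. For the functionals of Theorem 3, $\tilde b(z)=z^2\eta(\omega z)$, so $\tilde\omega\leqslant\omega<\infty$. $\square$
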